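\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{An Asymptotically Lossless Gaussian Comparison\\ for Sub-Gaussian Chaos of Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-40pt}
\begin{abstract}
A diagonal-free quadratic form in sub-Gaussian variables has a Laplace transform no larger than that of its Gaussian counterpart. This is the main step in Ziemann's proof of the Hanson-Wright inequality. In degree three and higher the Gaussian Laplace transform is infinite, and the known comparisons lose a constant factor. We show that this factor can be removed asymptotically. The $p$th moment of any multilinear polynomial is bounded by the Gaussian one once the variance is multiplied by $p/(p-1)$, and this multiplier is optimal to first order in $1/p$. Consequently, for $L\geq 16d^2$, the upper $e^{-L}$-quantile of a sub-Gaussian chaos of degree $d$ is at most $1+6d/\sqrt L$ times the Gaussian quantile, whatever the dimension and the coefficients. Both results extend to matrix coefficients.
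\end{abstract}

\section{The Comparison Inequality}

Throughout, $X=X_{1:n}$ is a sequence of real random variables such that
\begin{equation}\label{eq:subg}
\E\left[\exp(\lambda X_i)\mid X_{1:i-1}\right]\leq \exp(\lambda^2/2),\qquad \lambda\in\R,\ i\in[n].
\end{equation}
Independent $1$-sub-Gaussian variables are the main example, and other variance proxies are handled by scaling. We do not assume symmetry, or that the variances equal one. The vector $G=G_{1:n}$ is standard Gaussian and independent of $X$. We write $z_+=\max(z,0)$ and $\|Y\|_p=(\E|Y|^p)^{1/p}$. A polynomial
\[
f(x)=\sum_{S\subseteq[n]}a_S\prod_{i\in S}x_i
\]
is called \emph{multilinear}. It is a \emph{chaos of degree $d\geq1$} if $a_S=0$ whenever $|S|\neq d$. Thus a chaos of degree two is a form $x^\T Ax$ in which $A$ has zero diagonal. For such forms \citet{ziemann2025} proves that
\begin{equation}\label{eq:ziemann}
\E\exp(\lambda f(X))\leq \E\exp(\lambda f(G)),
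\end{equation}
by replacing $X_n,X_{n-1},\dots$ with Gaussians in turn. The replacement works for every multilinear $f$. However, a nonzero chaos of degree $d\geq 3$ exceeds $c|x|^d$ on an open cone, as does its negative, so the right side of \eqref{eq:ziemann} is then infinite for all $\lambda\neq0$. Is the absence of any constant in \eqref{eq:ziemann} special to low degree, or is there a lossless comparison in every degree? We prove the following two results.

\begin{theorem}\label{thm:moments}
Let $f$ be multilinear, let $1<p\leq r<\infty$, and put $\rho=\sqrt{r/(p-1)}$. Then
\begin{equation}\label{eq:main}
\|f(X)_+\|_r\leq\|f(\rho G)_+\|_p\qquad\text{and}\qquad \|f(X)\|_r\leq\|f(\rho G)\|_p .
\end{equation}
In particular, if $f$ is a chaos of degree $d$ and $p\geq2$, then
\begin{equation}\label{eq:homog}
\E|f(X)|^p\leq\Big(\frac{p}{p-1}\Big)^{pd/2}\,\E|f(G)|^p\leq 2^d\,\E|f(G)|^p .
\end{equation}
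\end{theorem}

\begin{theorem}\label{thm:tails}
Let $f$ be a chaos of degree $d$. Suppose that $t>0$, $L\geq16d^2$ and $\PP(f(G)>t)\leq e^{-L}$. Then
\begin{equation}\label{eq:tails}
\PP\left(f(X)>\Big(1+\frac{6d}{\sqrt L}\Big)t\right)\leq\PP(f(G)>t).
\end{equation}
The same statement holds with $|f|$ in place of $f$.
\end{theorem}

Theorem~\ref{thm:moments} contains \eqref{eq:ziemann}. For a chaos $f$ of degree two, apply it with $r=p$ to the polynomial $1+\lambda f/p$. This gives $\E(1+\lambda f(X)/p)_+^p\leq\E\exp(\frac{p}{p-1}\lambda f(G))$, and we let $p\to\infty$. Multilinearity cannot be dropped, as $f(x)=\sum_i(1-x_i^2)$ and $X=0$ show for large $n$.

Through Theorems~\ref{thm:moments} and~\ref{thm:tails}, moment and far-tail bounds for Gaussian chaos pass to sub-Gaussian chaos with their leading constants intact. Here is one example, in which the constant $1/2$ in the exponent is optimal already for Gaussian inputs.

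\begin{corollary}\label{cor:frob}
Let $f(x)=\sum a_{i_1\dots i_d}x_{i_1}\cdots x_{i_d}$, where the nonzero array $A=(a_{i_1\dots i_d})$ vanishes whenever two indices agree. Then for all $t>0$,
\[
\PP\left(|f(X)|\geq t^d\|A\|_F\right)\leq\sqrt2\,(2e)^d\exp(-t^2/2).
\]
\end{corollary}

The next proposition describes how sharp the two theorems are. Part (c) says that the variance proxy determines the asymptotic comparison constant for every sub-Gaussian law, and not only for the worst one.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt,topsep=2pt]
\item Let $0<\beta<1$. For all large $p$, the first inequality in \eqref{eq:main} with $r=p$ becomes false if $\rho^2$ is replaced by $1+\beta/p$. This happens already for $n=1$.
\item Let $K_{p,d}$ be the least $K$ such that $\E|f(X)|^p\leq K\,\E|f(G)|^p$ for all $n$, all $X$ satisfying \eqref{eq:subg} and all chaoses $f$ of degree $d$. Then
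\[
\sqrt{2/e}\;e^{d/2}\leq\liminf_{p\to\infty}K_{p,d}\leq\limsup_{p\to\infty}K_{p,d}\leq e^{d/2}.
\]
\item Let $Y_1,Y_2,\dots$ be iid sub-Gaussian variables whose smallest variance proxy is $\sigma^2>0$. Then, with the supremum taken over all $n$ and all nonzero chaoses of degree $d$ in $n$ variables,
\[
\lim_{p\to\infty}\ \sup_{n,f}\ \frac{\|f(Y_{1:n})\|_p}{\|f(G_{1:n})\|_p}=\sigma^d .
\]
\item For $d=1$, the term $6d/\sqrt L$ in \eqref{eq:tails} cannot be replaced by one that is $o(L^{-1}\log L)$.
\end{enumerate}
\end{proposition}

We have not determined where the optimal error in Theorem~\ref{thm:tails} lies between $L^{-1}\log L$ and $L^{-1/2}$.

The coefficients may also be matrices. For a Hermitian matrix $H$, let $H_+$ be its positive part and let $\mathcal N(H,t)$ be the number of its eigenvalues that exceed $t$, counted with multiplicity.

\begin{theorem}\label{thm:matrix}
Let $f$ be multilinear with Hermitian $N\times N$ coefficients. For every $p>1$,
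\begin{equation}\label{eq:trace}
\E\tr f(X)_+^p\leq\E\tr f\Big(\sqrt{\tfrac{p}{p-1}}\,G\Big)_+^p .
\end{equation}
If $f$ is a chaos of degree $d$, $t>0$, $L\geq16d^2$ and $\PP(\lambda_{\max}(f(G))>t)\leq e^{-L}$, then
\begin{equation}\label{eq:count}
\E\,\mathcal N\left(f(X),\Big(1+\frac{6d}{\sqrt L}\Big)t\right)\leq\E\,\mathcal N(f(G),t).
\end{equation}
\end{theorem}

For instance, applying \eqref{eq:trace} to $\pm f$ gives $\E\tr(\sum_iX_iA_i)^{2k}\leq2\,\E\tr(\sum_iG_iA_i)^{2k}$ for all $k\geq1$ and all Hermitian $A_i$. The eigenvalue counts in \eqref{eq:count} cannot be replaced by tail probabilities of $\lambda_{\max}$. Indeed, the diagonal matrix that lists all $2^n$ signed sums of $x_{1:n}$ has $\lambda_{\max}=\sum_i|x_i|$. This equals $n$ for random signs, but for Gaussians it exceeds $0.9n$ with exponentially small probability.

The closest earlier results in general degree lose a constant factor. The moment and tail bounds of \citet{adamczak2015} and \citet{gotze2021}, which build on the Gaussian estimates of \citet{latala2006}, contain unspecified constants that depend on $d$. Following \citet{vanhandel2025}, \citet{zhang2026} showed that a $1$-sub-Gaussian variable is dominated in convex order by $\sqrt{\pi/2}$ times a standard Gaussian. Applied one coordinate at a time, this gives \eqref{eq:homog} with the constant $(\pi/2)^{pd/2}$, which grows exponentially in $p$, whereas ours is bounded in $p$. Since $\sqrt{\pi/2}$ is optimal for the convex order, our bounds cannot be reached by improving that result. The invariance principle of \citet{mossel2010} needs matching variances and small influences, and its errors are additive. For random signs, moment comparison with constant one is classical, and a bound of the form in Corollary~\ref{cor:frob} is due to \citet{major2006}. In degree two, \citet{skorski2027} has recently obtained optimal Hanson-Wright constants, diagonal included, when the variances equal the variance proxy.

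Our proofs follow the replacement scheme of \citet{ziemann2025}, with the exponential exchanged for the truncated powers $(z-t)_+^p$ familiar from \citet{eaton1974} and \citet{pinelis1994}. Passing from one variable to many by Minkowski's inequality is a standard step in hypercontractivity; see \citet{bonami1970} and \citet{kwapien1992}. For $X=G$, Theorem~\ref{thm:moments} is a slightly weakened consequence of the theorem of \citet{nelson1973}. The matrix case uses a theorem of \citet{heinavaara2025}, and \citet{tropp2026} has similarly combined replacement with Stahl's theorem to study sums of independent matrices. The new ingredients are the one-variable comparison \eqref{eq:onestep} and the argument that turns it into a bound on quantiles.

\section{The Proofs}

\paragraph{Moments.}
We compare both sides of \eqref{eq:main} with a deterministic quantity. For $s>0$ and $a,b\in\R$, let
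\[
m_s(a,b)=\sup_{x\in\R}\ (a+bx)_+\exp\Big(-\frac{x^2}{2s}\Big).
\]

\begin{lemma}\label{lem:one}
Let $\xi$ be $1$-sub-Gaussian and let $g$ be standard Gaussian. For all $a,b\in\R$ and $p,r>1$,
\[
\|(a+b\xi)_+\|_r\leq m_r(a,b)\qquad\text{and}\qquad m_{p-1}(a,b)\leq\|(a+bg)_+\|_p .
\]
\end{lemma}

With $\rho^2=r/(p-1)$, the substitution $x\mapsto\rho x$ shows that $m_r(a,b)=m_{p-1}(a,\rho b)$. Hence
\begin{equation}\label{eq:onestep}
\|(a+b\xi)_+\|_r\leq\|(a+b\rho g)_+\|_p .
\end{equation}

We prove the first inequality of Theorem~\ref{thm:moments} by induction on $n$, the case $n=0$ being trivial. Given $X_{1:n-1}$, the variable $f(X)$ is an affine function of $X_n$, and by \eqref{eq:subg} the conditional law of $X_n$ is almost surely $1$-sub-Gaussian. Therefore
\begin{equation}\label{eq:induction}
\begin{aligned}
\|f(X)_+\|_r
&\leq\Big\|\,\|f(X_{1:n-1},\rho G_n)_+\|_{L^p(G_n)}\Big\|_{L^r(X_{1:n-1})}&&\text{(by \eqref{eq:onestep})}\\
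&\leq\Big\|\,\|f(X_{1:n-1},\rho G_n)_+\|_{L^r(X_{1:n-1})}\Big\|_{L^p(G_n)}&&\text{(Minkowski, $r\geq p$)}\\
&\leq\|f(\rho G)_+\|_p .&&\text{(induction)}
\end{aligned}
\end{equation}
The last line applies the induction hypothesis, for each value of $G_n$, to the multilinear polynomial $f(\,\cdot\,,\rho G_n)$. Using \eqref{eq:induction} for both $f$ and $-f$, and then $r\geq p$, we get
\[
\|f(X)\|_r^r\leq\|f(\rho G)_+\|_p^r+\|(-f(\rho G))_+\|_p^r\leq\|f(\rho G)\|_p^r .
\]
Finally, \eqref{eq:homog} follows from $f(\rho G)=\rho^df(G)$ and the bound $(p/(p-1))^{p/2}\leq2$ for $p\geq 2$. This proves Theorem~\ref{thm:moments}.

For Corollary~\ref{cor:frob}, normalize so that $\|A\|_F=1$ and let $p$ be an even integer. Wick's formula writes $\E f(G)^p$ as a sum over the $(pd-1)!!$ pairings of the $pd$ indices. A pairing that joins two indices of the same copy of $A$ contributes zero. Every other pairing contributes at most one, by repeated use of the Cauchy-Schwarz inequality. By Stirling's formula, $(pd-1)!!\leq\sqrt2\,(pd/e)^{pd/2}$. The corollary is trivial if $t^2<2d$. Otherwise we choose an even $p\geq2$ with $t^2-2d<pd\leq t^2$, and \eqref{eq:homog} gives
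\[
\PP(|f(X)|\geq t^d)\leq 2^d\sqrt2\,\Big(\frac{pd}{et^2}\Big)^{pd/2}\leq2^d\sqrt2\,e^{d-t^2/2}.
\]
For the optimality of the exponent, take all off-diagonal entries equal to $n^{-d/2}$. As $n\to\infty$, we have $\|A\|_F\to1$, and $f(G)$ converges in law to the monic Hermite polynomial of degree $d$ in $g$.

\paragraph{Quantiles.}
To prove Theorem~\ref{thm:tails} we use Theorem~\ref{thm:moments} twice. The first use, with $G$ in the role of $X$, shows that $f(G)$ overshoots a high level only slightly. The second transfers this to $f(X)$. Set
\[
s=\frac{\sqrt L}{2},\qquad p=s+1,\qquad r=s+2,\qquad \kappa=\rho^d=\Big(1+\frac2s\Big)^{d/2},\qquad q=\PP(f(G)>t).
\]
Since $s\geq2d\geq2$, we have $1<\kappa\leq e^{d/s}\leq e^{1/2}$ and
\[
L\Big(\frac1p-\frac1r\Big)=\frac{4s^2}{(s+1)(s+2)}\geq\frac43 .
\]
Together with $q\leq e^{-L}$ and the bound $e^x-1\leq3x/2$ on $[0,1/2]$, this yields
\begin{equation}\label{eq:params}
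\kappa\,q^{1/p-1/r}\leq e^{-5/6}<\frac12\qquad\text{and}\qquad2\kappa-1\leq1+\frac{6d}{\sqrt L}.
\end{equation}
Let $D=\|(f(G)-t)_+\|_r$, which is finite. The polynomial $f-\kappa t$ is multilinear, and homogeneity gives $f(\rho G)-\kappa t=\kappa(f(G)-t)$. So for every $X$ satisfying \eqref{eq:subg},
\begin{equation}\label{eq:half}
\begin{aligned}
\|(f(X)-\kappa t)_+\|_r&\leq\kappa\,\|(f(G)-t)_+\|_p&&\text{(Theorem~\ref{thm:moments})}\\
&\leq\kappa\,q^{1/p-1/r}D&&\text{(H\"older)}\\
&\leq D/2 .&&\text{(by \eqref{eq:params})}
\end{aligned}
\end{equation}
In particular, \eqref{eq:half} holds with $G$ in place of $X$. For every real $z$,
\begin{equation}\label{eq:split}
(z-t)_+\leq(z-\kappa t)_++(\kappa-1)t\,\mathbf 1\{z>t\}.
\end{equation}
Setting $z=f(G)$ and taking $L^r$ norms, we find that $D\leq D/2+(\kappa-1)tq^{1/r}$. Thus $D/2\leq(\kappa-1)tq^{1/r}$. We insert this in \eqref{eq:half} and apply Markov's inequality:
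\[
\PP\big(f(X)>(2\kappa-1)t\big)\leq\frac{\E(f(X)-\kappa t)_+^r}{((\kappa-1)t)^r}\leq q .
\]
By \eqref{eq:params}, this implies \eqref{eq:tails}. If $\PP(|f(G)|>t)\leq e^{-L}$, then \eqref{eq:tails} applies to both $f$ and $-f$, and adding the two bounds finishes the proof of Theorem~\ref{thm:tails}.

\paragraph{Matrices.}
Write $[H]_r=(\tr H_+^r)^{1/r}$. The one-variable comparison carries over to this functional.

\begin{lemma}\label{lem:matrix}
Let $A,B$ be Hermitian, let $\xi$ be $1$-sub-Gaussian, let $1<p\leq r$, and put $\rho^2=r/(p-1)$. Then
\[
\big\|\,[A+\xi B]_r\big\|_r\leq\big\|\,[A+\rho gB]_r\big\|_p .
\]
\end{lemma}

With Lemma~\ref{lem:matrix} in place of \eqref{eq:onestep}, the induction \eqref{eq:induction} gives
\begin{equation}\label{eq:matmain}
\big\|\,[f(X)]_r\big\|_r\leq\big\|\,[f(\rho G)]_r\big\|_p .
\end{equation}
The case $r=p$ is \eqref{eq:trace}. For \eqref{eq:count}, take $p,r,\kappa$ as in the proof of Theorem~\ref{thm:tails}, and put
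\[
q=\PP(\lambda_{\max}(f(G))>t),\qquad\nu=\E\,\mathcal N(f(G),t),\qquad D=\big\|\,[f(G)-tI]_r\big\|_r .
\]
The variable $[f(G)-tI]_r$ vanishes outside an event of probability $q$. As in \eqref{eq:half}, it follows from \eqref{eq:matmain}, H\"older's inequality and \eqref{eq:params} that $\|\,[f(X)-\kappa tI]_r\|_r\leq D/2$. The same bound holds with $G$ in place of $X$. Now apply \eqref{eq:split} to each eigenvalue of $f(G)$, and use the triangle inequality in $L^r$ of the product of $\PP$ and the counting measure on $[N]$. This gives $D\leq D/2+(\kappa-1)t\nu^{1/r}$, and so
\[
\E\,\mathcal N\big(f(X),(2\kappa-1)t\big)\leq\frac{\E\tr(f(X)-\kappa tI)_+^r}{((\kappa-1)t)^r}\leq\frac{(D/2)^r}{((\kappa-1)t)^r}\leq\nu .
\]
This proves Theorem~\ref{thm:matrix}.

\paragraph{Sharpness.}
Three of the four parts of Proposition~\ref{prop:sharp} use a variable that nearly attains the Chernoff bound at one point.

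\begin{lemma}\label{lem:atom}
Let $u\geq4$ and $w_u=(1-e^{-u^2/32})e^{-u^2/2}$. Let $\xi_u$ take each of the values $u$ and $-u$ with probability $w_u$, and let it be zero otherwise. Then $\xi_u$ is $1$-sub-Gaussian.
\end{lemma}

\emph{Part (a).} Choose $\gamma>0$ so small that $e^{\beta\gamma}<1+\gamma$. Put $u=\sqrt{\gamma p}$, $y=p/u$, $a=y-u$ and $v=1+\beta/p$. As $p\to\infty$,
\[
\E(a+\xi_u)_+^p\geq w_uy^p=(1-o(1))\,y^pe^{-u^2/2}.
\]
On the Gaussian side, writing $\sqrt v\,g=u+z$ gives
\[
\frac{\E(a+\sqrt v\,g)_+^p}{y^pe^{-u^2/2}}=\int_\R\Big(1+\frac zy\Big)_+^pe^{-uz}\exp\left(-\frac{z^2}2+\frac{\beta(u+z)^2}{2(p+\beta)}\right)\frac{dz}{\sqrt{2\pi v}} .
\]
The factor $(1+z/y)_+^pe^{-uz}$ is at most one and tends to $e^{-\gamma z^2/2}$. The second term in the exponent tends to $\beta\gamma/2$, and it is at most $\gamma+z^2/4$ when $p\geq4$. By dominated convergence, the ratio tends to $e^{\beta\gamma/2}(1+\gamma)^{-1/2}<1$.

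\emph{Part (b).} The upper bound follows from \eqref{eq:homog}. For the lower bound, fix $n>d$ and let $f$ be the elementary symmetric polynomial of degree $d$ in $n$ variables. Let $u=\sqrt{dp/n}$ and let the $X_i$ be independent copies of $\xi_u$. Keeping only the outcomes $X=\pm u\mathbf 1$, we get
\[
\E|f(X)|^p\geq(2-o(1))M,\qquad M=\Big(\tbinom ndu^d\Big)^pe^{-nu^2/2}.
\]
The substitution $G=uz$ gives
\[
\E|f(G)|^p=u^{dp}\Big(\frac{u^2}{2\pi}\Big)^{n/2}\int_{\R^n}e^{u^2\phi(z)}\,dz,\qquad\phi(z)=\frac nd\log|f(z)|-\frac{|z|^2}2 .
\]
By the Maclaurin and Cauchy-Schwarz inequalities, $|f(z)|\leq\binom nd(|z|^2/n)^{d/2}$. Since $n>d$, equality holds only if all coordinates are equal. Hence $\phi$ attains its maximum exactly at $\pm\mathbf 1$. With $J=\mathbf 1\mathbf 1^\T$, its Hessian at these points is
\[
\frac{d-1}{n-1}(J-I)-\frac dnJ-I .
\]
This matrix has the eigenvalue $-2$ on $\mathbf 1$ and the eigenvalue $-1-\frac{d-1}{n-1}$ on $\mathbf 1^\perp$. Laplace's method therefore shows that, as $p\to\infty$,
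\[
\E|f(G)|^p=(2+o(1))M\cdot2^{-1/2}\Big(1+\frac{d-1}{n-1}\Big)^{-(n-1)/2}.
\]
Thus $\liminf_pK_{p,d}\geq\sqrt2\,(1+\frac{d-1}{n-1})^{(n-1)/2}$, which tends to $\sqrt2\,e^{(d-1)/2}$ as $n\to\infty$.

\emph{Part (c).} The upper bound is \eqref{eq:homog} applied to $Y/\sigma$. For the lower bound, fix $0<\tau<\sigma$ and $0<\delta<1$, and let $\Lambda^*$ be the Legendre transform of $\Lambda(\lambda)=\log\E e^{\lambda Y_1}$. There is an $x\neq0$ with $\Lambda^*(x)<x^2/(2\tau^2)$. Otherwise duality would give $\Lambda(\lambda)\leq\tau^2\lambda^2/2$ for all $\lambda$, contradicting the minimality of $\sigma$. By Cram\'er's theorem, $S_k=Y_1+\dots+Y_k$ satisfies
\[
\PP\big(|S_k|>(1-\delta)k|x|\big)\geq\exp\Big(-\frac{kx^2}{2\tau^2}\Big)
\]
for all large $k$. Taking $k=\lfloor p\tau^2/x^2\rfloor$ and using $\|g\|_p\sim\sqrt{p/e}$, we obtain
\[
\|S_k/\sqrt k\|_p\geq(1-\delta)\sqrt k\,|x|\,e^{-1/2}=(1-\delta-o(1))\,\tau\,\|g\|_p .
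\]
Let $f$ be the product of $d$ such normalized sums in disjoint sets of variables. By independence, the ratio in (c) is at least $((1-\delta)\tau)^d-o(1)$. It remains to let $\delta\to0$ and $\tau\to\sigma$.

\emph{Part (d).} Take $f(x)=x_1$, $X_1=\xi_u$, $t=u-\frac{\log u}{2u}$ and $L=-\log\PP(g>t)$. As $u\to\infty$,
\[
\PP(g>t)\leq t^{-1}e^{-t^2/2}\leq t^{-1}\sqrt u\,e^{-u^2/2}=o(w_u).
\]
So for large $u$, the bound $\PP(\xi_u>(1+\varepsilon)t)\leq\PP(g>t)$ forces $(1+\varepsilon)t\geq u$. Since $L\sim u^2/2$, this means that $\varepsilon\geq(\frac18-o(1))L^{-1}\log L$.

\section{Proofs of the Lemmata}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Both claims are equalities if $b=0$, so assume that $b\neq0$. The supremum defining $m_r(a,b)$ is attained at a point $u$ with $y=a+bu>0$. The logarithmic derivative vanishes there, so $rb/y=u$. The inequality $z_+\leq y\exp(z/y-1)$ holds for all real $z$, and it gives
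\[
(a+b\xi)_+^r\leq y^r\exp\Big(\frac{rb}{y}(\xi-u)\Big)=y^r\exp(u\xi-u^2).
\]
Taking expectations, we get $\E(a+b\xi)_+^r\leq y^re^{-u^2/2}=m_r(a,b)^r$.

For the second claim, let $p'=p/(p-1)$ and $x\in\R$. Then
\[
\begin{aligned}
a+bx&=\E\big[(a+bg)\,e^{xg-x^2/2}\big]&&\text{(Gaussian shift)}\\
&\leq\|(a+bg)_+\|_p\,\big\|e^{xg-x^2/2}\big\|_{p'}&&\text{(H\"older)}\\
&=\|(a+bg)_+\|_p\,\exp\Big(\frac{x^2}{2(p-1)}\Big).
\end{aligned}
\]
Divide by the exponential and take the supremum over $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
We use Theorem 1.4 of \citet{heinavaara2025}, numbered as in the arXiv version. It states that for Hermitian $A,B$ there is a positive measure $\mu_{A,B}$ on $\R^2$ with the following property. If $h$ is measurable, $h(z)/z$ is locally integrable, and $\tilde h(z)=\int_0^1\frac{1-\theta}{\theta}h(\theta z)\,d\theta$, then
\[
\tr\tilde h(xA+yB)=\int h(ax+by)\,d\mu_{A,B}(a,b),\qquad x,y\in\R .
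\]
For $h(z)=z_+^r$ we have $\tilde h=h/(r(r+1))$. Let $\mu$ be the restriction of $r(r+1)\mu_{A,B}$ to $\R^2\setminus\{0\}$. Then $|a|^r+|b|^r$ is $\mu$-integrable, so $\mu$ is $\sigma$-finite. Moreover, $[A+yB]_r=\|(a+by)_+\|_{L^r(\mu)}$ for all real $y$. Hence
\[
\begin{aligned}
\big\|\,[A+\xi B]_r\big\|_r&=\Big\|\,\|(a+b\xi)_+\|_{L^r(\xi)}\Big\|_{L^r(\mu)}&&\text{(Tonelli)}\\
&\leq\Big\|\,\|(a+b\rho g)_+\|_{L^p(g)}\Big\|_{L^r(\mu)}&&\text{(by \eqref{eq:onestep})}\\
&\leq\Big\|\,\|(a+b\rho g)_+\|_{L^r(\mu)}\Big\|_{L^p(g)}.&&\text{(Minkowski, $r\geq p$)}
\end{aligned}
\]
The last expression equals $\|\,[A+\rho gB]_r\|_p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:atom}]
By symmetry we may take $\lambda\geq0$. We have $\E e^{\lambda\xi_u}=1+2w_u(\cosh(\lambda u)-1)$, and $2(\cosh z-1)\leq\min(z^2,1)e^z$ for $z\geq0$. If $\lambda\leq u/4$, then, since $u\geq4$,
\[
\E e^{\lambda\xi_u}\leq1+\lambda^2u^2e^{-u^2/4}\leq1+\lambda^2/2\leq e^{\lambda^2/2}.
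\]
If $\lambda\geq u/4$, then $e^{\lambda^2/2}\geq e^{u^2/32}$. Using also $\lambda u-u^2/2\leq\lambda^2/2$, we get
\[
\E e^{\lambda\xi_u}\leq1+(1-e^{-u^2/32})e^{\lambda^2/2}\leq e^{\lambda^2/2}.\qedhere
\]
\end{proof}

\end{document}
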